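# A short proof of a corrected limit theorem for penalized expectile regression in panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized expectile regression with fixed effects fits a panel of $n$ subjects and $m$ periods, and shrinks the individual intercepts by the LASSO. Danilevicz, Reisen and Bondon (2024) state that the normalized slope estimator has the same limiting distribution as the slope component of the minimiser of a penalized quadratic function with a Gaussian linear term. We derive this conclusion by subtracting the first-order conditions of the two problems. No expansion of the objective function and no convergence theorem for minimisers is used.

The statement needs a correction, because it is false under its four printed assumptions alone. For fixed $n$ we add a central limit theorem for the score, a law of large numbers for the weights, and negligible error mass near zero. None of the three can be dropped, and all three follow from the quadratic limit on which the original proof relies. For growing $n$, under uniform eigenvalue bounds, the same subtraction gives a finite-sample Wasserstein bound. It is of order $\sqrt{n/m}$ for finitely dependent errors with bounded third moments, under regularity conditions on the errors, the intercepts and the tuning parameter. The conclusion can fail when $n=m$.

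**Keywords:** Expectile, fixed effects, LASSO, first-order conditions, limiting distribution.

## 1 Introduction

In a panel study, the same subjects are measured on several occasions. A fixed effects model accounts for the differences between subjects by giving each its own intercept. This requires no assumption on how the intercepts relate to the covariates, but every new subject brings a new parameter.

Koenker (2004) controls these parameters in quantile regression by a LASSO penalty. Expectile regression, due to Newey and Powell (1987), uses an asymmetric squared loss in place of the check function, and Barry et al. (2023) study it with unpenalized fixed effects. Danilevicz et al. (2024) combine the two ideas in penalized expectile regression with fixed effects (PERFE). Their Theorem 1 describes the limiting distribution of the PERFE slope.

The only proof of that theorem known to us is the original one. It takes the quadratic limit of the unpenalized objective from Barry et al. (2023) and computes the limit of the penalty. It then passes from convex functions to their minimisers, as in Knight and Fu (2000). This last step is a finite-dimensional argument. When $n$ grows, fixed effects estimators generally need a restriction on $n$ relative to $m$; see Hahn and Newey (2004) for smooth models, and Kato et al. (2012) and Lamarche and Parker (2023) for quantile regression.

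Here we use a property that the check function lacks: the derivative of the expectile loss increases at a rate bounded away from zero. A point that nearly solves the estimating equations is therefore near the estimator. We insert the minimiser of the limiting problem into these equations and bound the residual by one scalar inequality. This replaces both the imported expansion and the theorem on convex minimisers.

The ingredients have precedents. Bounding the distance to a minimiser by a gradient is standard for strongly convex functions; see, e.g., Louart (2026, Lemma 3.5). Hjort and Pollard (1993) compare an estimator with the minimiser of a quadratic approximation, and Bellec and Kuchibhotla (2019) do so with a penalty. Inserting a candidate into the LASSO optimality conditions recalls Wainwright (2009). The weighted centring in Section 2.4 is the within transformation, which Barry et al. (2023) use for expectiles.

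The printed assumptions (A1)–(A4) do not imply the conclusion, whether $n$ is fixed or grows, so we cannot prove the statement literally. We prove the following.

- **Fixed $n$.** Theorem 1 gives the stated conclusion under one further assumption, (A5). The first step of the original proof implies (A5), so Theorem 1 covers every fixed-$n$ case in which that proof is valid.
- **Growing $n$.** Theorem 2 bounds the distance between the two distributions, under a uniform version of (A2). The stated conclusion holds whenever the bound tends to zero. This condition is sufficient, and we do not claim that it is necessary.

Both theorems allow dependence within subjects, zero and nonzero intercepts, and any limiting penalty level $\lambda_0\ge0$.

Section 2 contains the model, the two theorems and primitive conditions for them. Section 3 gives the counterexamples, and Section 4 concludes.

## 2 Model and estimation method

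### 2.1 The model

Fix $\tau\in(0,1)$. As in the original theorem, the design is balanced:
$$
Y_{ij}=X_{ij}\beta(\tau)+\alpha_i(\tau)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}
$$
where the $X_{ij}$ are nonrandom $(1\times d)$ vectors. Put
$$
\psi(x)=|\tau-\mathbb 1_{x\le0}|,\qquad \phi(x)=\psi(x)x,\qquad \rho(x)=\psi(x)x^2,\qquad a=\min(\tau,1-\tau).
$$
Then $\rho'=2\phi$, and every chord of $\phi$ has slope in $[a,1]$. Moreover,
$$
|\phi(x-t)-\phi(x)+\psi(x)t|\le|2\tau-1|\,|t|\,\mathbb 1_{|x|\le|t|}. \tag{2}
$$
Indeed, the left side equals $|\psi(x-t)-\psi(x)|\,|x-t|$, which vanishes unless zero lies between $x$ and $x-t$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Rightarrow$ for convergence in distribution.

### 2.2 Estimation method: the first-order conditions

For $\lambda_m\ge0$, the PERFE estimator $(\hat\alpha(\tau),\hat\beta(\tau))$ minimises
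$$
\sum_{i,j}\rho(Y_{ij}-X_{ij}\beta-\alpha_i)+\lambda_m\sum_i|\alpha_i|. \tag{3}
$$
Vectors of $\mathbb R^{n+d}$ are split as $\delta=(\delta_0^T,\delta_1^T)^T$, with $\delta_0\in\mathbb R^n$ and $\delta_1\in\mathbb R^d$. Vectors of $\mathbb R^n$, such as the $i$th unit vector $e_i$, are padded with $d$ zeros when needed. Define
$$
\hat\delta=\begin{pmatrix}\sqrt m\,(\hat\alpha(\tau)-\alpha(\tau))\\ \sqrt{nm}\,(\hat\beta(\tau)-\beta(\tau))\end{pmatrix},\qquad
w_{ij}=\frac1{\sqrt m}\begin{pmatrix}e_i\\ X_{ij}^T/\sqrt n\end{pmatrix},\qquad \ell=\frac{\lambda_m}{\sqrt m},
$$
and
$$
S(\delta)=\sum_{i,j}w_{ij}\,\phi(\varepsilon_{ij}-w_{ij}^T\delta),\qquad \hat B=S(0),\qquad \hat D=\sum_{i,j}\psi(\varepsilon_{ij})\,w_{ij}w_{ij}^T .
$$

Let $\operatorname{Sgn}(x)$ be $\{\operatorname{sgn}x\}$ for $x\ne0$ and $[-1,1]$ for $x=0$. It is monotone: $(s-s')(x-x')\ge0$ whenever $s\in\operatorname{Sgn}(x)$ and $s'\in\operatorname{Sgn}(x')$. The first-order conditions of (3) are
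$$
S(\hat\delta)=\tfrac12\ell\,\hat s,\qquad \hat s_i\in\operatorname{Sgn}\big(\alpha_i(\tau)+\hat\delta_{0,i}/\sqrt m\big). \tag{4}
$$

### 2.3 Asymptotic results: a fixed number of subjects

In this subsection $n$ and $\alpha(\tau)$ are fixed, and $m\to\infty$. In our notation, the assumptions of Danilevicz et al. (2024) are as follows.

**(A1)** The subjects are independent, and each $\phi(\varepsilon_{ij})$ has mean zero and finite variance.

**(A2)** $\mathbb V[\hat B]\to D_0$ and $\mathbb E[\hat D]\to D_1$, where $D_0$ and $D_1$ are positive definite.

**(A3)** $\|X_{ij}\|<M$ for all $i,j$. We take $M\ge1$.

**(A4)** $\ell\to\lambda_0\ge0$.

The original (A1) imposes the zero mean by equating a variance with a second moment. It makes $X_{ij}\beta(\tau)+\alpha_i(\tau)$ the $\tau$-expectile of $Y_{ij}$. The matrices $\mathbb V[\hat B]$ and $\mathbb E[\hat D]$ are the two block matrices of the original (A2).

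Since $\psi\le1$, there is $\kappa>0$ such that, for large $m$,
$$
D_1\succeq\kappa I,\qquad \sum_{i,j}w_{ij}w_{ij}^T\succeq\mathbb E[\hat D]\succeq\kappa I. \tag{5}
$$
In particular, (3) is strongly convex and has a unique minimiser.

For integers $k\ge1$, let
$$
F_i(k)=\frac{|2\tau-1|}{m}\,\#\{j:\ |\varepsilon_{ij}|\le k/\sqrt m\}.
$$
The additional assumption has three parts.

**(A5)** (a) $\hat B\Rightarrow N(0,D_0)$. (b) $\hat D\to D_1$ in probability. (c) $F_i(k)\to0$ in probability for every $i$ and $k$.

Parts (b) and (c) are automatic when $\tau=1/2$. Corollary 1 below verifies all three parts under primitive conditions.

**Theorem 1.** *Let $n$ be fixed and assume (A1)–(A5). As $m\to\infty$, $\hat\delta$ converges in distribution to the minimiser of*
$$
V_0(\delta)=\delta^TD_1\delta-2\delta^TB+\lambda_0\sum_{i=1}^n\Big[\delta_{0,i}\operatorname{sgn}(\alpha_i(\tau))\mathbb 1_{\alpha_i(\tau)\ne0}+|\delta_{0,i}|\mathbb 1_{\alpha_i(\tau)=0}\Big],
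$$
*where $B\sim N(0,D_0)$. In particular, $\sqrt{nm}\,(\hat\beta(\tau)-\beta(\tau))$ converges in distribution to the component $\delta_1$ of this minimiser.*

*Proof.* For $b\in\mathbb R^{n+d}$, let $\delta^*=\delta^*(b)$ minimise $V_0$ with $b$ in place of $B$. Its first-order conditions are
$$
b-D_1\delta^*=\tfrac12\lambda_0s^*, \tag{6}
$$
where $s_i^*=\operatorname{sgn}\alpha_i(\tau)$ if $\alpha_i(\tau)\ne0$, and $s_i^*\in\operatorname{Sgn}(\delta^*_{0,i})$ otherwise. Subtract two instances of (6) and multiply by the difference of the minimisers. By (5) and monotonicity, $\delta^*(\cdot)$ is Lipschitz with constant $1/\kappa$.

We now test $\delta^*$ in (4). Let $T_i$ be the least positive integer with $T_i\ge|\delta^*_{0,i}|+M\|\delta_1^*\|/\sqrt n$, so that $|w_{ij}^T\delta^*|\le T_i/\sqrt m$. Let $I_i$ be the indicator of $0<\sqrt m\,|\alpha_i(\tau)|\le T_i$. We can choose $s_i\in\operatorname{Sgn}(\alpha_i(\tau)+\delta^*_{0,i}/\sqrt m)$ with $s_i=s_i^*$ whenever $I_i=0$. Put
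$$
u=\hat\delta-\delta^*,\qquad r=S(\delta^*)-\tfrac12\ell s .
$$
Subtracting (4) gives one expression for the residual $r$, and subtracting (6) gives another:
$$
r=Qu+\tfrac12\ell(\hat s-s),\qquad Q=\sum_{i,j}h_{ij}w_{ij}w_{ij}^T, \tag{7}
$$
$$
r=(\hat B-b)-(\hat D-D_1)\delta^*+\sum_{i,j}w_{ij}\gamma_{ij}+\tfrac12(\lambda_0s^*-\ell s). \tag{8}
$$
Here $h_{ij}\in[a,1]$ is the slope of $\phi$ between $\varepsilon_{ij}-w_{ij}^T\hat\delta$ and $\varepsilon_{ij}-w_{ij}^T\delta^*$, with $h_{ij}=a$ if these points coincide. The number $\gamma_{ij}$ is the expression inside the absolute value on the left of (2), at $x=\varepsilon_{ij}$ and $t=w_{ij}^T\delta^*$. By (2) and the choice of $s$,
$$
\frac1{\sqrt m}\sum_j|\gamma_{ij}|\le T_iF_i(T_i),\qquad |\lambda_0s_i^*-\ell s_i|\le|\ell-\lambda_0|+2\lambda_0I_i. \tag{9}
$$
We have $Q\succeq a\kappa I$ by (5), and $u^T(\hat s-s)\ge0$ by monotonicity. Multiplying (7) by $u^T$ therefore gives
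$$
a\kappa\|u\|\le\|r\|. \tag{10}
$$

Take $b=\hat B$. By (A5a) and continuity, $\delta^*(\hat B)\Rightarrow\delta^*(B)$, so each $T_i$ is bounded in probability. Hence $I_i\to0$ in probability. Since $F_i$ is nondecreasing, (A5c) gives $T_iF_i(T_i)\to0$ in probability. As $\|w_{ij}\|\le2M/\sqrt m$, it follows from (8), (9), (A4) and (A5b) that $r\to0$ in probability. By (10), so does $\hat\delta-\delta^*(\hat B)$. $\square$

**Remark 1.** The original proof uses (A5) implicitly. It starts from the assertion that
$$
R(\delta)=\sum_{i,j}\{\rho(\varepsilon_{ij}-w_{ij}^T\delta)-\rho(\varepsilon_{ij})\}
$$
has the limit $\delta^TD_1\delta-2\delta^TB$. For fixed $n$ and under (A3), this convergence of finite-dimensional distributions implies (A5).

To see this, write $\rho(x)=(1-\tau)x^2+(2\tau-1)x_+^2$ and let $t=k/\sqrt m$. The function
$$
(x+3t)_+^2-3(x+t)_+^2+3(x-t)_+^2-(x-3t)_+^2
$$
equals $6t^2-2x^2\ge4t^2$ for $|x|\le t$, and $(3t-|x|)_+^2\ge0$ elsewhere. Thus
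$$
4k^2F_i(k)\le|R(-3ke_i)-3R(-ke_i)+3R(ke_i)-R(3ke_i)|.
$$
The third difference of a quadratic is zero, so (c) follows. Integrating (2) then gives $R(\delta)=\delta^T\hat D\delta-2\delta^T\hat B+o_P(1)$. The odd part in $\delta$ yields (a), and the even part yields (b).

### 2.4 Asymptotic results: a growing number of subjects

When $n\to\infty$, the matrices in (A2) and the domain of $V_0$ change size. We therefore read (A2) subject by subject, and compare the two distributions at each $(n,m)$.

Let $z_{ij}=(1,X_{ij})^T$, and define the matrix $A_i$ by $A_i\delta=(\delta_{0,i},\delta_1^T/\sqrt n)^T$. Then $\hat B=\sum_iA_i^T\hat G_i$ and $\hat D=\sum_iA_i^T\hat H_iA_i$, where
$$
\hat G_i=\frac1{\sqrt m}\sum_jz_{ij}\phi(\varepsilon_{ij}),\qquad \hat H_i=\frac1m\sum_j\psi(\varepsilon_{ij})z_{ij}z_{ij}^T .
$$

**(A2′)** $D_0=\sum_iA_i^T\Omega_iA_i$ and $D_1=\sum_iA_i^TH_iA_i$, where $\Omega_i$ and $H_i$ are either $\mathbb V[\hat G_i]$ and $\mathbb E[\hat H_i]$ or their limits as $m\to\infty$. Moreover, (5) holds and $\|\Omega_i\|\le K$, for constants $\kappa,K>0$ that do not depend on $i,n,m$.

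Let $W$ denote the Wasserstein distance between the laws of two random vectors, that is, the least value of $\mathbb E\|U-U'\|$ over their couplings. Write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$, and set
$$
\eta_i=W\big(\hat G_i,N(0,\Omega_i)\big)+\|\hat H_i-H_i\|_{L^2}+\sup_{k\ge1}\frac{\|F_i(k)\|_{L^2}}k+|\ell-\lambda_0|+\frac{\lambda_0\mathbb 1_{\alpha_i(\tau)\ne0}}{1+m\alpha_i(\tau)^2}.
$$
The first three terms quantify (A5), and the fourth quantifies (A4). The fifth accounts for intercepts that are small but not zero.

**Theorem 2.** *Assume (A1), (A2′) and (A3), and let $\lambda_0\ge0$. Let $\delta^*$ minimise $V_0$, with $B\sim N(0,D_0)$. Then*
$$
W\Big(\sqrt{nm}\,(\hat\beta(\tau)-\beta(\tau)),\ \delta_1^*\Big)\le\frac C{\sqrt n}\sum_{i=1}^n\eta_i, \tag{11}
$$
*where $C$ depends only on $\tau,d,M,K,\kappa,\lambda_0$. Suppose that the right side tends to zero as $n,m\to\infty$. If either vector has a limiting distribution, possibly after a common deterministic centring, then the other has the same one.*

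*Proof.* Relations (6)–(9) are deterministic and hold for every $b$. We first replace (10) by a bound for the slope alone:
$$
a\kappa\|u_1\|\le\|r\|_*,\qquad\text{where}\quad \|r\|_*=\|r_1\|+\frac M{\sqrt n}\sum_i|r_{0,i}|. \tag{12}
$$
Let $h_i=m^{-1}\sum_jh_{ij}$. Let $c_i$ be the mean over $j$ of $X_{ij}u_1/\sqrt n$ with weights $h_{ij}$, so that $|c_i|\le M\|u_1\|/\sqrt n$. With $y=(-c_1,\dots,-c_n,u_1^T)^T$, equation (7) gives
$$
r_{0,i}=h_i(u_{0,i}+c_i)+\tfrac12\ell(\hat s_i-s_i),\qquad u_1^Tr_1=y^TQy+\sum_ic_ih_i(u_{0,i}+c_i).
$$
Suppose that the $i$th term of the last sum is negative. Then $u_{0,i}$ is nonzero and has the sign of $u_{0,i}+c_i$. By monotonicity, $\hat s_i-s_i$ is zero or has that sign too, so $h_i|u_{0,i}+c_i|\le|r_{0,i}|$. Every term of the sum is therefore at least $-|c_i||r_{0,i}|$. Since $y^TQy\ge a\kappa\|u_1\|^2$, we obtain (12).

On an enlarged probability space, couple each $\hat G_i$ optimally with $G_i\sim N(0,\Omega_i)$. By (A1), this can be done independently over $i$. Take $b=B=\sum_iA_i^TG_i$, which is $N(0,D_0)$. We have $\|A_i^Tx\|_*\le2M\|x\|/\sqrt n$ for all $x$, $\|w_{ij}\|_*\le2M/\sqrt{nm}$ and $\|A_i\delta^*\|\le T_i$. Hence (8) and (9) give
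$$
\|r\|_*\le\frac{2M}{\sqrt n}\sum_i\Big\{\|\hat G_i-G_i\|+\|\hat H_i-H_i\|T_i+T_iF_i(T_i)+|\ell-\lambda_0|+\lambda_0I_i\Big\}. \tag{13}
$$

It remains to take expectations. The inequality $V_0(\delta^*)\le V_0(0)=0$ and the $i$th coordinate of (6), with $\|H_i\|\le1+M^2$, give
$$
\kappa\|\delta^*\|\le2\|B\|+\lambda_0\sqrt n,\qquad \kappa|\delta^*_{0,i}|\le|B_{0,i}|+\lambda_0+(1+M^2)\|\delta^*\|/\sqrt n .
$$
Each coordinate of $B$ is centred Gaussian with variance at most $K$, so $\mathbb ET_i^8\le C$. By the Cauchy–Schwarz and Markov inequalities,
$$
\mathbb E\big[\|\hat H_i-H_i\|T_i\big]\le C\eta_i,\qquad \lambda_0\mathbb EI_i\le(1+\mathbb ET_i^2)\,\eta_i,
$$
$$
\mathbb E[T_iF_i(T_i)]=\sum_{k\ge1}k\,\mathbb E[F_i(k)\mathbb 1_{T_i=k}]\le\eta_i\sum_{k\ge1}k^2\,\mathbb P(T_i=k)^{1/2}\le C\eta_i\sum_{k\ge1}k^{-2}.
$$
The other two terms in (13) have expectation at most $\eta_i$. With (12), this proves (11). $\square$

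We next give primitive conditions. A sequence is *$q$-dependent* if, for every $j$, its terms up to index $j$ are independent of those after index $j+q$. Independence is the case $q=0$.

**Corollary 1.** *Assume (A1) and (A3). Suppose that the errors of each subject are $q$-dependent, with $q$ fixed. Suppose also that, for some $\nu\in(0,1]$ and all $i,j$ and $t>0$,*
$$
\mathbb E|\varepsilon_{ij}|^{2+\nu}\le K,\qquad \mathbb P(|\varepsilon_{ij}|\le t)\le Kt.
$$

*i) If $n$ is fixed and (A2) and (A4) hold, then (A5) and the conclusion of Theorem 1 hold.*

*ii) Let (A2′) hold with $\Omega_i=\mathbb V[\hat G_i]\succeq\kappa I$ and $H_i=\mathbb E[\hat H_i]$. Let $|\lambda_m-\lambda_0\sqrt m|\le K$. If $\lambda_0>0$, let every nonzero intercept satisfy $|\alpha_i(\tau)|\ge\kappa m^{-1/4}$. Then the distance in (11) is $O(\sqrt{n/m^\nu})$.*

*Proof.* An average of $m$ uniformly bounded $q$-dependent variables has variance $O(1/m)$. Therefore
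$$
\|\hat H_i-\mathbb E\hat H_i\|_{L^2}\le C/\sqrt m,\qquad \|F_i(k)\|_{L^2}\le Ck/\sqrt m .
$$

For i), these bounds give (A5b) and (A5c). For (A5a) we use Lyapunov's theorem for $q$-dependent arrays (see Janson, 2021, Theorem 4.1). It states that centred row sums are asymptotically normal if their variances have a positive limit and the sum of the absolute moments of order $2+\nu$ of the terms tends to zero. For $\delta\ne0$, apply it to $\delta^T\hat B$, viewed as a sum over $j$. The variance tends to $\delta^TD_0\delta>0$, and the sum of moments is $O(m^{-\nu/2})$.

For ii), we use the corresponding rate (Zhang and Xie, 2026, Theorem 1; for $q=0$, Raič, 2018, inequality (3.5)). Let $\xi_1,\dots,\xi_m$ be centred $q$-dependent vectors of fixed dimension, with bounded moments of order $2+\nu$ and $\Omega=\mathbb V[m^{-1/2}\sum_j\xi_j]\succeq\kappa I$. Then
$$
W\Big(m^{-1/2}\sum_j\xi_j,\ N(0,\Omega)\Big)\le Cm^{-\nu/2}.
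$$
With $\xi_j=z_{ij}\phi(\varepsilon_{ij})$, this bounds the first term of $\eta_i$. The other four terms are $O(m^{-1/2})$, uniformly in $i$. $\square$

## 3 Counterexamples

### 3.1 Design

Take $d=1$, $m$ even, $X_{ij}=1+(-1)^j$, $\alpha_i(\tau)=1$ and $\lambda_0=0$. In each example the $\phi(\varepsilon_{ij})$ are centred and uncorrelated with a common variance $v>0$, and $\mathbb E\psi(\varepsilon_{ij})$ has a common value $p$. Then, for every $m$,
$$
\mathbb V[\hat B]=vJ,\qquad \mathbb E[\hat D]=pJ,\qquad J=\begin{pmatrix}I&\mathbf 1_n/\sqrt n\\ \mathbf 1_n^T/\sqrt n&2\end{pmatrix}.
$$
The eigenvalues of $J$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. Thus (A1)–(A4) and (A2′) hold. The last diagonal entry of $J^{-1}$ is one, so the printed theorem predicts $\hat\delta_1\Rightarrow N(0,v/p^2)$, whether $n$ is fixed or grows.

### 3.2 Results

In each of the first three examples, with $n$ fixed, exactly one part of (A5) fails.

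**Example 1 (the score).** Let $\tau=1/2$, $\lambda_m=0$ and $\varepsilon_{ij}=\sigma_i\xi_{ij}$, with $\sigma_i^2=1/2+2^{i-1}\zeta_i$. Here $\xi_{ij}\sim N(0,1)$ and $\zeta_i\sim\text{Bernoulli}(2^{-i})$ are all independent. Since $\mathbb E\sigma_i^2=1$, the predicted limit is $N(0,1)$.

The estimator is $\hat\delta_1=(nm)^{-1/2}\sum_{i,j}(-1)^j\varepsilon_{ij}$. Given the $\sigma_i$, it is centred normal with variance $n^{-1}\sum_i\sigma_i^2$. For fixed $n$, its law is a nonnormal mixture that does not depend on $m$. If $n\to\infty$, its limit is $N(0,1/2)$, because almost surely only finitely many $\zeta_i$ are nonzero.

**Example 2 (the weights).** Let $n=1$, $\tau=2/3$ and $\lambda_m=0$. Toss one fair coin, and let the errors be independent given the result. On heads, $\phi(\varepsilon_{1j})$ equals $2$ or $-1$ with probabilities $1/3$ and $2/3$. On tails, it equals $-2$ or $1$ with these probabilities.

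The conditional variance is $2$ in both cases, but the conditional mean of $\psi(\varepsilon_{1j})$ is $4/9$ or $5/9$. By Theorem 1, applied conditionally, the limit of $\hat\delta_1$ is a mixture of two centred normal laws with different variances.

**Example 3 (mass at zero).** Holzmann and Klar (2016) show that an atom at the expectile destroys the asymptotic normality of the sample expectile. The same occurs here. Let $n=1$, $\tau=2/3$ and $\lambda_m=0$, with independent errors uniform on $\{-2,0,1\}$. Then $p=4/9$.

The quantity $2(\hat\beta(\tau)-\beta(\tau))$ is the difference between the sample expectiles of the errors with even and with odd $j$. Each is the zero of an average of $\phi(\varepsilon_{1j}-t)$. This average is affine in $t$ on $[-2,0]$ and on $[0,1]$, with slopes tending to $-5/9$ and $-4/9$. Hence
$$
\hat\delta_1\Rightarrow\sqrt{v/2}\,\{g(Z)-g(Z')\},\qquad g(z)=\tfrac94z\,\mathbb 1_{z\ge0}+\tfrac95z\,\mathbb 1_{z<0},
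$$
with $Z$ and $Z'$ independent standard normal. The variance of this limit is at most $v\,\mathbb Eg(Z)^2<v/p^2$.

**Example 4 (the growth of $n$).** Let $\tau=1/2$, $\lambda_m=1$ and $n=m$, with independent $N(0,1)$ errors. Solving (4) with every $\hat s_i=1$ gives
$$
\hat\delta_1=\frac1{\sqrt{nm}}\sum_{i,j}(-1)^j\varepsilon_{ij}+\sqrt{\frac nm},\qquad
\hat\alpha_i(\tau)=1+\frac1m\sum_j\varepsilon_{ij}-\frac{\hat\delta_1}{\sqrt{nm}}-\frac1m .
$$
Since $\mathbb P(\max_i|m^{-1}\sum_j\varepsilon_{ij}|>1/2)\le2ne^{-m/8}$, all these intercepts are positive with probability tending to one. On that event the displayed solution is the estimator. Thus $\hat\delta_1\Rightarrow N(1,1)$, whereas the predicted limit is $N(0,1)$.

The hypotheses of Corollary 1 ii) hold here with $\nu=1$. The resulting condition $n=o(m)$ therefore cannot be weakened to $n=O(m)$.

## 4 Conclusion

The limiting distribution of the PERFE estimator follows from two expressions for one residual. The first bounds the distance between the estimator and the minimiser of the limiting problem, and the second shows that the residual is small. For fixed $n$, this proves the theorem of Danilevicz et al. (2024) once its implicit assumption (A5) is stated. For growing $n$, it gives the bound (11), which tends to zero under the conditions of Corollary 1 ii) when $n=o(m^\nu)$. The argument needs the chord slopes of $\phi$ to be bounded away from zero, so it does not directly cover the quantile or M-quantile losses.
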